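# When a Linear Budget Suffices: Order-Optimal Approximate Selection under Any Anonymous Rule with Bounded Means

Claude

*Autonomous unpublished manuscript*

## Abstract

When a stochastic simulator answers with intervals, there is no canonical best alternative, and each choice of selection rule has required its own sample-optimality analysis. We determine the order of the optimal budget for every rule that selects one of $K$ alternatives and ignores their names. The answer is $K\log(1+h^{-2})$, where $h$ is a noise-free modulus measuring how far the numbers of tied alternatives can change before the selection must change. We assume bounded means, a uniform weak law of large numbers, nondegenerate noise and a small fixed error level. The upper bound enlarges the selection tolerance by an arbitrarily small fixed amount. The constants depend on these choices, but not on $K$ or on the rule. One policy, which samples without knowing the rule, attains the bound. Thus a linear budget suffices exactly when the modulus stays bounded away from zero. Lexicographic and constrained rules pass this test, whereas the rank-sum rule needs order $K\log K$. Choosing the narrowest of the $t\le K/2$ highest intervals needs order $K\log t$, and a slack of order $\sqrt t$ in the shortlist size is necessary and sufficient to remove the logarithm.

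## 1 Introduction

Screening with a large language model or another stochastic simulator often involves thousands of candidates. Estimating all $K$ means uniformly well takes order $K\log K$ queries. A central finding of large-scale ranking and selection (R&S) is that a good alternative can nevertheless be found with order $K$ queries (Even-Dar et al., 2006; Li et al., 2025a).

With interval-valued responses, one must first say what "good" means. Anonymous (2026) orders intervals by midpoint and then by radius. Their IRIS procedures are consistent with a linear budget when the gaps are positive and the number of tied midpoint optima is fixed. Other rules are equally plausible. A practitioner might cap the radius, shortlist by midpoint before comparing radii, or add the two ranks. This raises two questions. Which rules admit a linear budget? And must the rule be fixed before the budget is spent?

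Both answers turn on ties. Call alternatives with equal means *clones*. Under a budget of $cK$, an alternative can pass for a member of another large group with probability exponentially small in $c$. A group of $N$ clones can then be counted only to within about $\sqrt{Ne^{-\Theta(c)}}$. We show that this is the only obstruction. The difficulty is to reach this counting accuracy for all groups at once, including groups of size one, when the means lie in a continuum and the noise law is unknown.

We do so with the **P**reference-free **R**esampled **I**nterval **S**creening **M**ethod (PRISM). It groups alternatives that look alike and re-examines a few random representatives of each group. Each representative carries the weight of the alternatives it replaces. The rule is consulted only after sampling ends.

The paper makes three contributions.

- We prove that the optimal budget of any anonymous rule has order $K\log(1+h^{-2})$, up to an arbitrarily small fixed enlargement of the tolerance. The result holds for bounded means, under the noise conditions of Section 3, at a small fixed error level. It covers the whole range from constant budgets to $K\log K$ and gives a necessary and sufficient condition for a linear budget.
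- Under the same conditions, we show that knowing the rule in advance saves only a constant factor. One run of PRISM is valid simultaneously for all rules of a given difficulty, including rules chosen after seeing the data. It uses at most $1+\log^*K$ batches, where $\log^*$ is the iterated logarithm.
- We evaluate the formula for four families of interval rules and find a transition at slack $\sqrt t$ for shortlists of size $t$.

## 2 Related Work

**Large-scale ranking and selection.** Linear budgets are known for the largest mean (Even-Dar et al., 2006; Zhong & Hong, 2022; Li et al., 2025a), also under bounded variances (Li et al., 2025b). They are known for a fixed number of top means (Li et al., 2024) and for the lexicographic rule (Anonymous, 2026). Each of these results concerns one rule. General theories of pure exploration treat many objectives together, but their bounds are sharp as the error level tends to zero at fixed $K$ (Degenne & Koolen, 2019) or lose factors that can grow with $K$ (Chen et al., 2017). They do not separate $K$ from $K\log K$.

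**Noisy queries and population estimation.** The closest results concern particular counting and rank problems. Feige et al. (1994) show that deciding whether $t\le K/2$ of $K$ noisy bits equal one takes order $K\log(t+1)$ queries. Gu et al. (2025) find the leading constant at vanishing error and prove a $K\log K$ lower bound for Boolean functions of linear total influence. Lee & Valiant (2021) determine the cost of estimating the proportion of one of two separated coin types in an infinite population. Huang et al. (2022) study approximate rank selection from noisy comparisons, with bounds that match in the sublinear range and leave a gap beyond it. These last two rates are counterparts of the branch $K/h^2$ of our formula. Wang et al. (2022) estimate specific functionals of an infinite population of arms.

**Ideas used here.** Describing statistical difficulty by a Hellinger modulus goes back to Donoho & Liu (1991). Bar-Yossef et al. (2001) use Hellinger distance for noise-free sampling lower bounds. Our treatment of multiple correct answers parallels Degenne & Koolen (2019), and the term "clone" comes from voting theory (Tideman, 1987). Resampling within groups is the weighted-ensemble method of Huber & Kim (1996), which Aristoff (2018) analyzes with martingales. Tower-growing batches appear in Agarwal et al. (2017). Our lower bound builds on the device of Feige et al. (1994) and Gu et al. (2025), in which free noisy observations are followed by a limited number of exact probes.

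## 3 Problem Formulation

Querying alternative $k\in[K]:=\{1,\dots,K\}$ returns a random vector in $\mathbb R^d$. We call its mean $\mu_k$ the *value* of $k$. For intervals, $d=2$ and the coordinates are midpoint and radius. We use the maximum norm, both for values and for configurations $\mu=(\mu_1,\dots,\mu_K)$. The response laws are unknown members of a class $\mathcal P$.

**Assumption 1 (Bounded means).** The means of the laws in $\mathcal P$ lie in a known bounded set $\Theta\subset\mathbb R^d$ with at least two points.

An *$\eta$-net* is a finite set $A\subseteq\Theta$, with $|A|\ge2$, that has a point within distance $\eta$ of every point of $\Theta$. Assumption 1 provides one for every $\eta>0$.

**Assumption 2 (Sampling paths).** Observations are independent, and those of each alternative are identically distributed. For every $\eta>0$ there is a known integer $n_\eta$ such that, under every law in $\mathcal P$, the average of $n_\eta$ observations is within $\eta$ of the mean with probability at least $7/8$.

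Heavy tails and dependence between midpoint and radius are allowed. If the coordinate variances sum to at most $\sigma^2$, then $n_\eta=\lceil8\sigma^2/\eta^2\rceil$ works.

**Assumption 3 (Nondegenerate noise).** For each $\theta\in\Theta$, the class $\mathcal P$ contains a law $P_\theta$ with mean $\theta$, and $\mathrm{KL}(P_\theta\|P_{\theta'})<\infty$ for all $\theta,\theta'$.

Only the lower bounds use Assumption 3. When the mean radii are positive, it is met by Gaussian midpoints with independent log-normal radii.

**Definition 1 (Anonymous rule).** A rule $R$ assigns to each $\mu\in\Theta^K$, for each $K$, a nonempty set $R(\mu)\subseteq[K]$ of correct alternatives. It is *anonymous* if permuting the alternatives permutes $R(\mu)$ in the same way.

All rules below are anonymous. They need not be continuous or monotone, or arise from pairwise comparisons.

**Definition 2 (Tolerance and optimal budget).** For $\epsilon\ge0$, alternative $k$ is *$\epsilon$-correct* at $\mu$ if $k\in R(\nu)$ for some $\nu\in\Theta^K$ with $\|\nu-\mu\|\le\epsilon$. The *optimal budget* $B_K^*(\epsilon,\alpha)$ is the least $B$ for which some adaptive randomized policy takes at most $B$ observations and, on every instance, returns an $\epsilon$-correct alternative with probability at least $1-\alpha$.

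For the largest-mean rule on a real interval, this is the usual good selection with tolerance $2\epsilon$. Whenever $R$ is constant within distance $\epsilon$ of $\mu$, it is exact correct selection.

Now fix a finite set $A\subseteq\Theta$ of size $M\ge2$. A *histogram* is a function $N:A\to\{0,1,\dots\}$ with total $K$. We write $N_z$ for the histogram of $z\in A^K$. A value $a$ is *$\epsilon$-correct at $N$* if $N(a)\ge1$ and the alternatives of value $a$ are $\epsilon$-correct in a configuration with histogram $N$. Anonymity makes this well defined. For $W,W':A\to[0,\infty)$, define the unnormalized Hellinger distance

$$H(W,W'):=\Big(\sum_{a\in A}\big(\sqrt{W(a)}-\sqrt{W'(a)}\big)^2\Big)^{1/2}.$$

**Definition 3 (Clone modulus).** With $N$ and $N'$ ranging over histograms, set

$$D_a(W):=\min\{H(W,N'):a\text{ is not }\epsilon\text{-correct at }N'\},\qquad h_K(\epsilon,A):=\min_N\max_{a\in A}D_a(N).$$

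Informally, modulus $h$ means that some answer always survives when each group of $N(a)$ clones changes in size by about $h\sqrt{N(a)}$. The noise plays no part in this definition.

Moving all alternatives of value $a$ to one other value makes $a$ incorrect. Also, distinct histograms are at distance at least $1/(2\sqrt K)$. Hence

$$D_a(N)\le\sqrt{2N(a)},\qquad \frac1{2\sqrt K}\le h_K(\epsilon,A)\le\sqrt{2K}.\tag{1}$$

## 4 Preference-Free Screening

PRISM takes an $\eta$-net $A$ of size $M$, an error level $\alpha\in(0,1)$ and a resolution $h\in(0,\sqrt{2K}]$. In a fixed-budget application, $h$ is chosen as small as the budget permits. Define

$$g:=\Big\lceil32\log\frac{2^{14}M^3(1+h^{-2})}{\alpha}\Big\rceil,\qquad m_0:=\min\Big\{K,\Big\lceil\frac{16MK}{\alpha h^2}\Big\rceil\Big\},$$

$$T_1:=1,\quad T_{j+1}:=2^{T_j},\quad m_j:=\Big\lceil\frac{m_0}{M\,64^{T_j}}\Big\rceil\ \ (j\ge1),\quad J:=\min\{j\ge1:M\,64^{T_j}\ge m_0\}.$$

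The policy labels alternatives with points of $A$. Rounding a sample mean would not suffice, because the label of an alternative near a cell boundary settles too slowly. We therefore propose a label and test it against decreasing thresholds.

A *block* is the average $Y$ of $n_\eta$ observations of one alternative. It *supports* $a\in A$ if $\|Y-a\|\le2\eta$. An *attempt* consists of a proposal and a sequence of tests, all on disjoint blocks.

- The *proposal* is the point of $A$ supported most often among $g$ blocks, with ties broken in a fixed order.
- *Test $l$*, for $l=1,2,\dots$, uses $4^lT_lg$ blocks. It is passed if the fraction supporting the proposal is at least $u_l:=\frac14+2^{-l-1}$.

Each alternative $k$ has its own sequence of independent attempts. Its *round-$j$ label* $L_k(j)$ is the proposal of the earliest of its first $T_j$ attempts that passes tests $1,\dots,j$. If there is none, the label is a fixed default point of $A$. Computing $L_k(j)$ takes a deterministic number of observations, so each round is one batch.

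> **Algorithm 1: PRISM**
>
> **Input:** $K$, $\eta$, $n_\eta$, $A$, $\alpha$, $h$.
> **Output:** labeled survivors and a weighted histogram $\widehat W$.
>
> 1. Choose $m_0$ alternatives uniformly without replacement. Give each weight $w_k=K/m_0$, and give the others weight zero.
> 2. For $j=1,\dots,J$:
>    - Compute $L_k(j)$ for every $k$ with $w_k>0$. Let $W(a)$ be the total weight carrying label $a$.
>    - If $j<J$, resample each label $a$ with $W(a)>0$ independently. Make $m_j$ independent draws from the alternatives labeled $a$, with probabilities $w_k/W(a)$. Reset each such $w_k$ to $W(a)/m_j$ times the number of times $k$ was drawn.
> 3. Return $\widehat W:=W$ and the alternatives of positive weight, with their labels $L_k(J)$.

Once a rule and a tolerance are supplied, the *read-out* returns any survivor with label

$$\widehat a\in\arg\max\{D_a(\widehat W):\widehat W(a)>0\}.\tag{2}$$

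**Theorem 1 (Simultaneous guarantee for PRISM).** *Under Assumptions 1 and 2, Algorithm 1 uses at most $1+\log^*K$ batches and at most*

$$9n_\eta g\,m_0\le C_1K\log(1+h^{-2})$$

*observations, where $C_1$ depends only on $n_\eta$, $M$ and $\alpha$. There is a random $z\in A^K$, with $\|z-\mu\|\le3\eta$ almost surely, such that with probability at least $1-\alpha$,*

$$L_k(J)=z_k\ \text{ for every survivor }k,\qquad H(\widehat W,N_z)<h/2.\tag{3}$$

*On this event, the read-out is $(\epsilon+3\eta)$-correct for every anonymous rule and every $\epsilon\ge0$ with $h_K(\epsilon,A)\ge h$.*

Event (3) does not involve the rule, so comparing many rules on the same data needs no union bound. For $h\le1$, the budget is at most an absolute constant times $Kn_\eta\log(M/(\alpha h))$. We have not optimized the constants or the computation. For a general rule, (2) may require a search over up to $(K+1)^M$ histograms. Appendix A contains the proof.

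## 5 The Optimal Budget

A policy tailored to one rule cannot improve on this order.

**Theorem 2 (Lower bound for every rule).** *Suppose Assumptions 1–3 hold. Let $A\subseteq\Theta$ be any finite set of size $M\ge2$, and let $\alpha\le1/(4M)$. There is $c_1>0$, depending only on $(P_a)_{a\in A}$, such that for every anonymous rule, every $\epsilon\ge0$ and every $K$,*

$$1+B_K^*(\epsilon,\alpha)\ge c_1K\log\big(1+h_K(\epsilon,A)^{-2}\big).$$

Together, the two bounds give the main result.

**Theorem 3 (Characterization).** *Suppose Assumptions 1–3 hold. Fix $\eta>0$, an $\eta$-net $A$ and $0<\alpha\le1/(4|A|)$. There is a constant $C$, independent of $K$, $\epsilon$ and the rule, for which the following hold.*

*(a) For every anonymous rule, every $\epsilon\ge0$ and every $K$,*

$$C^{-1}B_K^*(\epsilon+3\eta,\alpha)\ \le\ K\log\big(1+h_K(\epsilon,A)^{-2}\big)\ \le\ C\big(1+B_K^*(\epsilon,\alpha)\big).\tag{4}$$

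*(b) For every $B$, one run of PRISM with at most $C(1+B)$ observations has the following property. With probability at least $1-\alpha$, its read-out is $(\epsilon+3\eta)$-correct simultaneously for all anonymous rules and tolerances with $B_K^*(\epsilon,\alpha)\le B$.*

If $\Theta$ is finite, the tolerance can be removed. Take $A=\Theta$, $\epsilon=0$, and $3\eta$ smaller than the least distance between two values. Then (4) gives the order of $1+B_K^*(0,\alpha)$.

**Corollary 1 (When a linear budget suffices).** *Under Assumptions 1–3, the following are equivalent for an anonymous rule.*

1. *For every $\epsilon>0$ and $\alpha\in(0,1)$, $B_K^*(\epsilon,\alpha)=O(K)$.*
2. *For every $\epsilon>0$ and every finite $A\subseteq\Theta$ with $|A|\ge2$, $\inf_Kh_K(\epsilon,A)>0$.*

*Whether or not these hold, for every $\epsilon>0$ a linear budget achieves a probability of $\epsilon$-correct selection that is bounded away from zero.*

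Anonymous (2026) calls a policy *sample optimal* if a linear budget gives a nonvanishing success probability, and *consistent* if that probability can be pushed arbitrarily close to one. With bounded means and a positive tolerance, every rule admits the first guarantee. The second is the one that distinguishes rules. The results of this section are proved in Appendix B.

## 6 Applications to Interval Rules

Midpoints are ranked from highest to lowest, and radii from narrowest to widest. For rank-based rules, an alternative is correct if it qualifies under some way of breaking ties. Let $t\ge1$ and $s\ge0$ be integers with $t+s\le K/2$.

**Theorem 4 (Budgets for interval rules).** *Suppose Assumptions 1–3 hold and $\Theta$ is a rectangle of midpoint–radius pairs. Fix $0<\alpha\le1/16$ and a positive $\epsilon$ below one sixth of the shorter side. For $K\ge3$, the following orders hold with constants independent of $K$, $t$ and $s$.*

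| Rule | Correct alternatives | $1+B_K^*(\epsilon,\alpha)$ |
|---|---|---|
| Clone-independent | The correct values depend only on which values are present | $O(K)$ |
| Rank window | Midpoint rank in $[t,t+s]$ | $\asymp K\log\big(1+\frac{t+s}{(s+1)^2}\big)$ |
| Shortlist ($t\ge2$) | Narrowest among the $t'$ highest midpoints, for some $t'\in[t,t+s]$ | $\asymp K\log\big(2+\frac{t}{(s+1)^2}\big)$ |
| Rank sum | Smallest sum of midpoint rank and radius rank | $\asymp K\log K$ |

The first row includes weighted scores, radius constraints and minimax regret. It also includes the rule that takes the narrowest alternative whose midpoint is within $\tau$ of the highest. Suppose the midpoint and radius gaps are $\gamma_1$ and $\gamma_2$, as in Anonymous (2026). If $\tau=\gamma_1/2$ and $\epsilon<\min\{\gamma_1/4,\gamma_2/2\}$, then the lexicographic target is the only $\epsilon$-correct alternative, however many midpoints tie. The two sets of assumptions are not nested: that paper allows unbounded means and places no condition on radii outside the tied set.

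The remaining rows show the cost of using ranks. An exact shortlist costs a factor $\log t$, and this factor disappears precisely when $s+1$ is at least of order $\sqrt t$. The rank-sum rule has the largest order possible for any rule. Appendix C contains the proof.

## Reproducibility Statement

The paper reports no experiments. The appendices prove all stated results from standard probability inequalities and limit theorems.

## A Proofs for PRISM

Regard the blocks of all attempts of all alternatives as drawn in advance, and let $\mathcal G$ be the $\sigma$-field they generate. The algorithm reveals only the blocks it needs, and its own randomness is independent of $\mathcal G$. Thus $L_k(j)$ is defined for every $k$ and $j$. Put

$$q:=e^{-g/32},\qquad p:=16Mq\le\frac{\alpha}{1024M^2(1+h^{-2})}.\tag{5}$$

In particular, $64p\le1/2$. Call an attempt *successful* if it passes every test, and let $z_k$ be the proposal of the first successful attempt of $k$.

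**Lemma 1 (Labels settle).** *Almost surely, $z$ is well defined and $\|z-\mu\|\le3\eta$. For all $k$ and $j$,*

$$\Pr\big(L_k(j)\ne z_k\mid z\big)\le p^{T_j}.$$

*Proof.* Fix $k$, and let $\pi(a)$ be the probability that a block supports $a$. A net point $a^\circ$ within $\eta$ of $\mu_k$ has $\pi(a^\circ)\ge7/8$. Any $a$ with $\|a-\mu_k\|>3\eta$ has $\pi(a)\le1/8$.

Consider one attempt. If $\pi(a)<5/8$, the difference between the support indicators of $a$ and $a^\circ$ lies in $[-1,1]$ and has mean below $-1/4$. By Hoeffding's inequality, $a$ is proposed with probability at most $q$.

Call test $l$ *accurate* if its supporting fraction is within $2^{-l-3}$ of the support probability of the proposal. Conditionally on the proposal, Hoeffding's inequality bounds the probability of inaccuracy by

$$2\exp\big(-2\cdot4^lT_lg\cdot2^{-2l-6}\big)=2q^{T_l}.$$

The $T_l$ are distinct integers, so some test $l\ge j$ is inaccurate with probability at most $4q^{T_j}$. We draw three consequences.

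First, a proposal with $\pi\ge5/8$ passes every accurate test, since $5/8-1/16>u_1$. The probability $\varphi$ that an attempt is unsuccessful therefore satisfies $\varphi\le(M+4)q\le5Mq\le1/2$. Hence $z_k$ exists almost surely.

Second, by the Borel–Cantelli lemma, almost surely only finitely many tests are inaccurate. A successful proposal thus has $\pi\ge1/4$ and lies within $3\eta$ of $\mu_k$.

Third, suppose test $j$ is passed and all tests $l\ge j$ are accurate. Then each later supporting fraction is at least $u_j-2\cdot2^{-j-3}=u_{j+1}$, so all later tests are passed. Hence an attempt passes tests $1,\dots,j$ and is unsuccessful with probability at most $4q^{T_j}$.

Let $I$ be the index of the first successful attempt. Let $E_j$ be the event that $I>T_j$ or that some attempt before $I$ passes tests $1,\dots,j$. Outside $E_j$ we have $L_k(j)=z_k$, and

$$\Pr(E_j)\le\varphi^{T_j}+\sum_{i\ge1}\varphi^{i-1}\,4q^{T_j}\le(5Mq)^{T_j}+8q^{T_j}\le p^{T_j}.$$

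The attempts are i.i.d., so the first successful one is independent of the pair formed by $I$ and the attempts preceding it. Thus $E_j$ is independent of $z_k$. It is independent of the whole vector $z$ because the alternatives are independent. □

The conditioning on $z$ matters. It allows the counting error for each value to scale with the number of alternatives having that value. Let $w_k^{(j)}$ be the weights at the start of round $j$, and set

$$Z_j(a):=\sum_{k:z_k=a}w_k^{(j)}.$$

**Lemma 2 (Resampling preserves counts).**

$$\mathbb E\,H(Z_J,N_z)^2\le M\Big(\frac K{m_0}-1+256Mp\,\frac K{m_0}\Big).$$

*Proof.* Condition on $\mathcal G$, which fixes $z$ and all labels. Each $w_k^{(j)}$ is then a martingale in $j$ with mean one.

For $k\ne l$, sampling without replacement gives $\mathbb E[w_k^{(1)}w_l^{(1)}\mid\mathcal G]\le1$. Resampling in round $j$ multiplies the conditional expectation of this product by $1-1/m_j$ if the two labels agree, and leaves it unchanged otherwise. Hence

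$$\mathbb E\big[w_k^{(j)}w_l^{(j)}\mid\mathcal G\big]\le1\qquad(k\ne l).\tag{6}$$

In particular, $\operatorname{Var}(Z_1(a)\mid\mathcal G)\le N_z(a)(K/m_0-1)$.

Suppose a label class in round $j$ has weight $W>0$, of which $x$ belongs to alternatives with $z_k=a$. Its contribution to $Z_{j+1}(a)$ is $(W/m_j)\operatorname{Bin}(m_j,x/W)$, which has variance $x(W-x)/m_j$. Classes are resampled independently. The variance of $Z_{j+1}(a)$, given $\mathcal G$ and the weights so far, is therefore

$$\frac1{m_j}\sum_{k:z_k=a}\ \sum_{l:z_l\ne a}w_k^{(j)}w_l^{(j)}\,\mathbf 1\{L_k(j)=L_l(j)\}.$$

If $z_k\ne z_l$ and the two labels agree, then $L_k(j)\ne z_k$ or $L_l(j)\ne z_l$. Applying (6) and then Lemma 1 gives

$$\mathbb E\big[(Z_{j+1}(a)-Z_j(a))^2\mid z\big]\le\frac{2N_z(a)Kp^{T_j}}{m_j}\le2MN_z(a)\frac K{m_0}(64p)^{T_j}.$$

Martingale increments are orthogonal, and $\sum_j(64p)^{T_j}\le128p$. Therefore

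$$\mathbb E\big[(Z_J(a)-N_z(a))^2\mid z\big]\le N_z(a)\Big(\frac K{m_0}-1+256Mp\frac K{m_0}\Big).$$

If $N_z(a)=0$, then $Z_J(a)=0$. Otherwise, use $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$ with $y=N_z(a)$. Summing over $a$ proves the lemma. □

*Proof of Theorem 1.* **Budget.** There are $J\le1+\log^*K$ rounds. The first uses $5gm_0$ blocks. For $j<J$, round $j+1$ involves at most $Mm_j\le2m_064^{-T_j}$ alternatives. Since $j\le T_j$, each of them needs at most

$$T_{j+1}\,g\Big(1+\sum_{l=1}^{j+1}4^lT_l\Big)\le\frac{16}3\,g\,4^jT_{j+1}^2\le\frac{16}3\,g\,16^{T_j}$$

blocks. The later rounds thus use at most $\frac{32}3gm_0\sum_j4^{-T_j}<4gm_0$ blocks. In total, at most $9n_\eta gm_0$ observations are taken.

If $h<1$, then $m_0=K$ and $g=O(\log(1+h^{-2}))$. If $1\le h\le\sqrt{2K}$, then $g=O(1)$ and $m_0\le32MK/(\alpha h^2)=O(K\log(1+h^{-2}))$. The implied constants depend only on $M$ and $\alpha$.

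**Event (3).** The initial subset is independent of $\mathcal G$. By Lemma 1, it contains an alternative with $L_k(J)\ne z_k$ with probability at most

$$m_0p^{T_J}\le M(64p)^{T_J}\le64Mp.$$

Otherwise $\widehat W=Z_J$. By Lemma 2 and Markov's inequality, (3) fails with probability at most

$$64Mp+\frac{4M}{h^2}\Big(\frac K{m_0}-1+256Mp\frac K{m_0}\Big).$$

If $m_0=K$, this is at most $1024M^2p(1+h^{-2})\le\alpha$ by (5). If $m_0<K$, then $K/m_0\le\alpha h^2/(16M)$, and the bound is at most $64Mp+\frac\alpha4(1+256Mp)\le\alpha$.

**Read-out.** Suppose (3) holds and $h_K(\epsilon,A)\ge h$. Choose $a^*$ with $D_{a^*}(N_z)\ge h$. By (1), $\sqrt{N_z(a^*)}\ge h/\sqrt2$, so (3) forces $\widehat W(a^*)>0$. Each $D_a$ is 1-Lipschitz with respect to $H$. Hence

$$D_{\widehat a}(N_z)>D_{\widehat a}(\widehat W)-\frac h2\ge D_{a^*}(\widehat W)-\frac h2>D_{a^*}(N_z)-h\ge0.$$

Thus $\widehat a$ is $\epsilon$-correct at $N_z$. The returned alternative $k$ has $z_k=\widehat a$, so it is $\epsilon$-correct at $z$. Since $\|z-\mu\|\le3\eta$, it is $(\epsilon+3\eta)$-correct at $\mu$. □

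## B Proofs for the Optimal Budget

We write TV for total variation distance.

**Lemma 3 (Thinned counts).** *For $x\in(0,1)$ and integers $i,i'\ge0$,*

$$\mathrm{TV}\big(\operatorname{Bin}(i,x),\operatorname{Bin}(i',x)\big)\le2\sqrt{\frac x{1-x}}\,\big|\sqrt i-\sqrt{i'}\big|.$$

*Proof.* By the triangle inequality, it suffices to take $i'=i+1$. Adding a trial shifts the count by one with probability $x$. By unimodality, the distance therefore equals $x$ times the largest point probability of $\operatorname{Bin}(i,x)$. This settles $i=0$.

For $i\ge1$, Fourier inversion bounds that point probability by

$$\frac1{2\pi}\int_{-\pi}^{\pi}\big(1-4x(1-x)\sin^2(v/2)\big)^{i/2}dv\le\frac1{2\pi}\int_{\mathbb R}e^{-2ix(1-x)v^2/\pi^2}dv=\sqrt{\frac{\pi}{8ix(1-x)}}.$$

Finally, $i^{-1/2}\le(1+\sqrt2)(\sqrt{i+1}-\sqrt i)$ and $(1+\sqrt2)\sqrt{\pi/8}<2$. □

Fix $A$, $\epsilon$ and $\alpha$ as in Theorem 2, and write $h=h_K(\epsilon,A)$. Fix a policy with budget $B$ and error probability at most $\alpha$. Let $N$ attain the outer minimum in Definition 3. For each $a\in A$ there is then a histogram $N^a$, with $H(N,N^a)\le h$, at which $a$ is not $\epsilon$-correct.

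For any histogram $N'$, let $\Pr_{N'}$ describe a run in which the values are arranged uniformly at random and value $a$ has law $P_a$. We represent this experiment in a second way.

Let $n\ge0$ be an integer and $Q$ a law on $n$ observations. Suppose $P_a^{\otimes n}\ge\rho_aQ$ as measures, with $\rho_a\in(0,1]$. Then $P_a^{\otimes n}=\rho_aQ+(1-\rho_a)Q_a$ for some laws $Q_a$. Fix $\lambda\in(0,1)$ and put $\ell_a:=(1-\lambda)\rho_a$. Take $N'(a)$ tokens of each value $a$ and proceed as follows.

1. Independently declare each token of value $a$ *open*, *listed* or *lost*, with probabilities $1-\rho_a$, $\lambda\rho_a$ and $\ell_a$.
2. Assign the open tokens to uniformly random distinct alternatives. An alternative with an open token of value $a$ draws its first $n$ observations from $Q_a$. Every other alternative draws its first $n$ observations from $Q$.
3. Form a queue of the listed tokens in random order, followed by the lost tokens in random order.
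4. Run the policy. When it requests observation $n+1$ from an alternative without a token, or finally selects such an alternative, that alternative receives the next token in the queue. Observations beyond the $n$th follow $P_a$, where $a$ is the token's value.

This reproduces $\Pr_{N'}$. Indeed, every non-open token is listed with the same conditional probability $\lambda$, so the queue is a uniformly random ordering of the non-open tokens. The first $n$ observations of the alternatives without tokens do not depend on their values. Assigning those values when first needed is therefore equivalent to assigning them uniformly at the start.

Let $F$ be the event that no lost token is handed out.

**Lemma 4 (Unseen clones).** *If $\Pr_N(F)\ge1/2$, then*

$$h^2\max_{a\in A}\frac{1-\ell_a}{\ell_a}\ge\frac1{64M^3}.$$

*Proof.* Let $S(a)$ count the tokens of value $a$ that are not lost. Under $\Pr_{N'}$ these counts are independent, with $S(a)\sim\operatorname{Bin}(N'(a),1-\ell_a)$. Let $F_a$ be the event that $F$ holds and the selected alternative has value $a$.

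Given $S$, the law of the split into open and listed tokens does not depend on $N'$. Neither does the law of the run up to the first request for a lost token. Hence $\Pr_{N'}(F_a\mid S)$ is the same function of $S$ for every $N'$.

Choose $a$ with $\Pr_N(F_a)\ge1/(2M)$. Under $N^a$, the event $F_a$ is an error, so $\Pr_{N^a}(F_a)\le1/(4M)$. The two laws of $S$ are thus at total variation distance at least $1/(4M)$. Write $r=\max_b(1-\ell_b)/\ell_b$. Subadditivity of TV over independent coordinates, Lemma 3 and the Cauchy–Schwarz inequality give

$$\frac1{4M}\le2\sqrt r\sum_{b\in A}\Big|\sqrt{N(b)}-\sqrt{N^a(b)}\Big|\le2\sqrt{rM}\,h.\qquad\square$$

**Lemma 5 (Small budgets).** $B+1\ge K\min\{1/8,\ 1/(512M^3h^2)\}$.

*Proof.* Assume $B+1<K/8$. Take $n=0$, all $\rho_a=1$, and $\lambda=4(B+1)/K<1/2$. At most $B+1$ tokens are handed out. The number of listed tokens is binomial with mean $4(B+1)$. By Chebyshev's inequality, it is below $B+1$ with probability at most $4/9$. Lemma 4 therefore applies, with $(1-\ell_a)/\ell_a=\lambda/(1-\lambda)\le8(B+1)/K$. □

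**Lemma 6 (Large budgets).** *Let $\kappa:=\max_{a,b\in A}\mathrm{KL}(P_b\|P_a)\in(0,\infty)$. There is $C_2$, depending only on $(P_a)_{a\in A}$, such that for $K\ge192M$,*

$$B\ge K\Big(\frac{\log(1/h)}{128\kappa}-C_2\Big).$$

*Proof.* Let $B_a$ be the expected number of observations spent on alternatives of value $a$ under $\Pr_N$. The values with $N(a)\ge K/(2M)$ account for at least $K/2$ alternatives, and $\sum_aB_a\le B$. Hence some value $b$ satisfies

$$N(b)\ge\frac K{2M}\ge96,\qquad B_b\le\frac{2B}K\,N(b).$$

We hide the other values among the alternatives of value $b$.

Let $G_n$ be the set on which $dP_b^{\otimes n}/dP_a^{\otimes n}\le e^{2\kappa n}$ for all $a\in A$. By the weak law of large numbers for the log-likelihood ratios, there is $n_1\ge1$ such that $P_b^{\otimes n}(G_n)\ge1/2$ for all $n\ge n_1$ and every choice of $b$. Enlarge $n_1$ so that $e^{-2\kappa n_1}\le1/(64M)$. Set

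$$n:=\max\{n_1,\lceil128B/K\rceil\},\qquad Q:=P_b^{\otimes n}(\,\cdot\mid G_n),\qquad\rho:=\tfrac12e^{-2\kappa n}.$$

Then $P_b^{\otimes n}\ge Q/2$ and $P_a^{\otimes n}\ge\rho Q$ for all $a$. Use the token construction with $\rho_b=1/2$, $\rho_a=\rho$ for $a\ne b$, and $\lambda=1/2$.

Let $U$ be the number of tokens handed out from the queue. Apart from the final selection, each such token either has a value other than $b$ or goes to an alternative of value $b$ that is observed more than $n$ times. Thus

$$\mathbb E_NU\le\rho K+\frac{B_b}n+1\le\frac{3N(b)}{64},$$

because each of the three terms is at most $N(b)/64$. By Markov's inequality, $\Pr_N(U>N(b)/8)\le3/8$.

The number of listed tokens of value $b$ is $\operatorname{Bin}(N(b),1/4)$. By Chebyshev's inequality, it is below $N(b)/8$ with probability at most $12/N(b)\le1/8$. Hence $\Pr_N(F)\ge1/2$.

Every $\ell_a$ is at least $\rho/2$, so Lemma 4 gives $4e^{2\kappa n}h^2\ge1/(64M^3)$. Equivalently,

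$$\kappa n\ge\log(1/h)-\log(16M^{3/2}).$$

The claim follows from $n\le n_1+1+128B/K$. □

*Proof of Theorem 2.* Choose $0<h_0<1/(2\sqrt{192M})$ so small that, for all $h<h_0$,

$$\frac{\log(1/h)}{128\kappa}-C_2\ge\frac{\log(1+h^{-2})}{512\kappa}.$$

If $h<h_0$, then (1) gives $K\ge192M$, and Lemma 6 proves the bound. If $h\ge h_0$, then $\log(1+h^{-2})\le\min\{h^{-2},h_0^{-2}\}$, and Lemma 5 proves it. □

*Proof of Theorem 3.* For (a), apply Theorem 2, and Theorem 1 with $h=h_K(\epsilon,A)$.

For (b), let $h'>0$ solve $c_1K\log(1+h'^{-2})=1+B$, and run PRISM with $h=\min\{h',\sqrt{2K}\}$. By Theorem 2, every rule and tolerance with $B_K^*(\epsilon,\alpha)\le B$ has $h_K(\epsilon,A)\ge h$. Theorem 1 gives the simultaneous guarantee with at most $C_1\max\{(1+B)/c_1,\,1/2\}$ observations. □

*Proof of Corollary 1.* Theorem 2 with $\alpha=1/(4|A|)$ shows that statement 1 implies statement 2. For the converse, apply Theorem 1 with $\eta=\epsilon/6$, an $\eta$-net $A$, and $h=h_K(\epsilon/2,A)$.

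For the last claim, run PRISM with $\eta=\epsilon/3$, $h=1$ and $\alpha=1/2$. On event (3), every value present in $z$ has positive weight in $\widehat W$, and at least one of these values is correct at $z$. Choose a label of positive weight uniformly at random and return a survivor carrying it. The result is $\epsilon$-correct with probability at least $1/(2M)$. □

## C Proofs for the Interval Rules

*Proof of Theorem 4.* For the upper bounds, we apply Theorem 1 with an $(\epsilon/3)$-net $A$ and bound $h_K(0,A)$ from below. For the lower bounds, we apply Theorem 2 with a set $A'$ of at most four values and bound $h_K(\epsilon,A')$ from above. Constant factors in $h$ do not affect the order, because $\log(1+Cx)\le C\log(1+x)$ for $C\ge1$.

List the net as $a_1,\dots,a_M$ by decreasing midpoint, and put $\Gamma_i(N):=\sum_{l\le i}N(a_l)$. By the reverse triangle inequality, the square root of the total count of any set of values differs between $N$ and $N'$ by at most $H(N,N')$. So if such a count moves across an interval of length $x$ contained in $[0,t+s]$, then

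$$H(N,N')\ge\frac x{2\sqrt{t+s}}.\tag{7}$$

With ties broken in the listed order, value $a_i$ occupies a rank in $[t,t+s]$ at $N'$ whenever

$$N'(a_i)\ge1,\qquad\Gamma_i(N')\ge t,\qquad\Gamma_{i-1}(N')\le t+s-1.\tag{8}$$

For the lower bounds, choose four increasing levels $0,1,2,3$ in each coordinate, spaced more than $2\epsilon$ apart. Write values as (midpoint level, radius level). Perturbations of size $\epsilon$ preserve all strict comparisons between levels. We also use $|\sqrt x-\sqrt y|\le|x-y|/\sqrt{\max\{x,y\}}$.

**Clone-independent rules.** Histograms at distance less than one have the same values present. Hence $h_K(0,A)\ge1$.

**Rank window.** At any $N$, some $a_i$ occupies $x\ge(s+1)/M$ ranks of the window. Then $N(a_i)\ge x$, $\Gamma_i(N)\ge t-1+x$ and $\Gamma_{i-1}(N)\le t+s-x$. Violating (8) requires one of these counts to cross an interval of length $x$ in $[0,t+s]$. By (7),

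$$h_K(0,A)\ge\frac{s+1}{2M\sqrt{t+s}}.$$

Conversely, take two values with different midpoint levels. If the higher one has count $t-1$, only the lower one is $\epsilon$-correct. If it has count $t+s$, only the higher one is. Since $t+s\le K/2$, these histograms give $h_K(\epsilon,A')\le2(s+1)/\sqrt{t+s}$.

**Shortlist.** Given $N$, let $a_i$ occupy rank $t+\lfloor s/2\rfloor$. Let $a$ be a narrowest value present among $a_1,\dots,a_i$. If $H(N,N')<1$, the same values are present at $N'$, and $a$ remains correct as long as (8) holds. A violation requires $\Gamma_i$ or $\Gamma_{i-1}$ to cross an interval of length at least $(s+1)/2$ in $[0,t+s]$. Thus

$$h_K(0,A)\ge\min\Big\{1,\frac{s+1}{4\sqrt{t+s}}\Big\}.$$

Conversely, give the values $(3,1),(2,3),(1,0),(0,3)$ the counts $1,\ t-2,\ 1,\ K-t$. The value $(1,0)$ has midpoint rank $t$ and the smallest radius, so it is the only $\epsilon$-correct value. Since its count is one, (1) gives $h_K(\epsilon,A')\le\sqrt2$. Moving $s+1$ alternatives from $(0,3)$ to $(2,3)$ excludes it from every permitted shortlist. Hence also

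$$h_K(\epsilon,A')\le\frac{s+1}{\sqrt{t+s-1}}+\frac{s+1}{\sqrt{K-t}}\le\frac{3(s+1)}{\sqrt t}.$$

In both directions, the resulting bound on $h^{-2}$ has order $1+t/(s+1)^2$.

**Rank sum.** The upper bound follows from (1). For the lower bound, take one alternative at $u=(3,2)$, one at $v=(1,0)$, $x$ alternatives at $(0,1)$ and $y$ alternatives at $(2,3)$, where $x+y=K-2$.

The rank sums of $u$ and $v$ are $x+3$ and $y+3$. Every alternative at $(2,3)$ has rank sum at least $x+5$, and every alternative at $(0,1)$ has rank sum at least $y+5$. So $u$ is the only $\epsilon$-correct value if $x<y$, and $v$ is the only one if $x>y$. Choose $y-x\in\{1,2\}$ and exchange the two counts. This gives $h_K(\epsilon,A')\le4/\sqrt{K-2}$, and Theorem 2 yields the order $K\log K$. □
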